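# The Price of Limited Memory in Nonsmooth Derivative Free Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract:* Large-scale derivative free methods for nonsmooth optimization work under two restrictions: they see only function values, and they store only a few vectors. Without the second restriction, about $n^2$ evaluations suffice to minimize a convex 1-Lipschitz function over the unit ball of $\mathbb R^n$ to any inverse polynomial accuracy. We prove that limited memory methods cannot match this. A method that keeps $n^{1+o(1)}$ bits between evaluations needs $n^{5/2-o(1)}$ evaluations in the worst case to reach the accuracy $n^{-5/4}$. It needs a superquadratic number at every accuracy $n^{-a}$ with fixed $a>1/2$. At the accuracy $n^{-5/4}$, a superquadratic bound holds for $n^{4/3-\delta}$ bits with any fixed $\delta>0$. The results allow randomization, exact function values and unlimited computation between evaluations.

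*Keywords:* Nondifferentiable optimization, derivative free optimization, limited memory methods, oracle complexity, time-space tradeoffs.

## 1 Introduction

We study the cost of solving problems of the form

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\ \|x\|\le 1,\end{cases}\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and only its values can be computed. A feasible point whose value exceeds the optimum by at most $\varepsilon$ is called an *$\varepsilon$-solution*.

When $n$ is large, one would like to avoid both subgradients and $n\times n$ matrices. The limited memory discrete gradient bundle method (LDGBM) of Karmitsa and Bagirov [11] was designed for this purpose. It merges the discrete gradient method [1] with the limited memory bundle method [10] and stores $O(n)$ numbers. We ask whether any method with so little storage can be as economical in function evaluations as an unrestricted one.

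The unrestricted case is well understood. Protasov's method (see the account in [12]) and that of Lee, Sidford and Vempala [13] use $n^2$ evaluations up to logarithmic factors in $n/\varepsilon$. Nearly quadratic lower bounds are due to Kerger [12] and, for randomized methods, to Zhang et al. [21]. The two-point subgradient method [17] keeps a fixed number of vectors and uses $O(n/\varepsilon^2)$ evaluations. This is at most quadratic when $\varepsilon\ge n^{-1/2}$.

For methods that use subgradients, the role of memory was raised by Woodworth and Srebro [19]. Marsden et al. [14] proved the first tradeoff, and it was strengthened in [3, 8, 15]. In particular, randomized methods with $M$ bits need $n^2/\sqrt M$ subgradients up to logarithmic factors [15]. That bound also applies to function values, but it is below the $n^2$ evaluations needed with unlimited memory. Larger bounds are known for feasibility problems [2, 20]. They concern separation oracles rather than the values of a fixed function.

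In this paper we show that the costs of the two restrictions compound. Let

$$\rho=\frac nM\,\min\Big\{(n\varepsilon^2)^{-1/3},\ \frac{n}{\sqrt M}\Big\}.\tag{1}$$

Suppose that $n$ is large, $M\ge n$ and $\rho\ge\ln^{12}n$. We prove that every randomized method with $M$ bits needs at least $n^2\rho/\ln^{19}n$ exact evaluations in the worst case to find an $\varepsilon$-solution (Theorem 3.7). To our knowledge, this is the first proof that limited memory increases the evaluation complexity of (P) by a power of $n$.

Several ingredients come from earlier work:

- Our objective combines Nemirovski's chain of hidden vectors [16] with a barrier $\|Ax\|_\infty$, following [14].
- It contains a wall term inspired by Bubeck et al. [7].
- We divide a run into periods and guess the memory at the start of each, as do Borodin and Cook [5].

The main new step is Proposition 3.1. A subgradient of the barrier reveals one whole row of $A$. Function values can instead give partial information on all rows, so it is not enough to count revealed rows. We show that nearly $n^2$ values are needed to find a subspace that is almost annihilated by $A$, even with an exponentially small probability of success.

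Section 2 gives the computational model and some probabilistic estimates. The lower bound is proved in Section 3 and compared with known methods in Section 4. Section 5 contains the conclusions.

## 2 Background

In this section we fix the notation, define the class of methods, and prove three estimates for matrix valued processes.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Throughout,

$$L=\ln n,\qquad m=\lfloor n/4\rfloor,\qquad T_0=\lfloor n^2/L^7\rfloor,$$

and $n$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Relative entropy is denoted by $D(\cdot\|\cdot)$. We use its chain rule and the data processing inequality.

The standard Gaussian measure of an affine subspace has density proportional to $e^{-\|x\|^2/2}$ on that subspace. If it is conditioned on a convex set of positive measure, we call the result a *restricted Gaussian measure*. Point masses are included, and the class is closed under products.

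PROPOSITION 2.1 ([6] and [4, 18]). *A restricted Gaussian measure $\mu$ has covariance at most $I$. Moreover, for every probability measure $\nu$ there is a coupling $X\sim\mu$, $X'\sim\nu$ with*

$$E\|X-X'\|^2\le 2D(\nu\|\mu).$$

We also use the standard bound on a $p\times q$ matrix of independent $N(0,1)$ entries, $p\le q$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt q$ [9].

### 2.2 Limited Memory Derivative Free Methods

DEFINITION 2.2. An *$(M,T)$-method* is given by a random seed $\xi$, independent of $f$, and measurable maps $\varphi_t$ and $\psi_t$. The maps $\psi_t$ take values in $\{0,1\}^M$, and $\varphi_{T+1}$ takes values in the unit ball. The method runs as follows.

```
Program METHOD
  Draw the seed ξ and set σ_0 = (0,...,0);
  For t = 1,...,T
    Set x_t = φ_t(σ_{t-1}, ξ);
    Evaluate f(x_t) exactly;
    Set σ_t = ψ_t(σ_{t-1}, f(x_t), ξ);
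  End For
  Return x_{T+1} = φ_{T+1}(σ_T, ξ);
End METHOD
```

The method has *accuracy $\varepsilon$* if, for every convex 1-Lipschitz $f$, it returns an $\varepsilon$-solution with probability at least $2/3$.

Only the information carried from one evaluation to the next is counted. The seed, the iteration counter and all work space are free, and the trial points may lie anywhere in $\mathbb R^n$. An implementation that stores $r$ vectors with $p$ bits per entry has $M=O(rpn)$.

REMARK 2.1. The constraint in (P) is not essential. The function $f(x)+2\max\{\|x\|-1,0\}$ is convex and 3-Lipschitz and has bounded level sets. Projecting an unconstrained $\varepsilon$-minimizer of it onto the ball gives an $\varepsilon$-solution of (P). Thus our bounds also apply to the unconstrained problem class of [11].

### 2.3 Dyadic Estimates

Let $\tau=2^\ell$ and let $(\mathcal F_t)_{t=0}^{\tau}$ be a filtration with $\mathcal F_0$ trivial. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. All processes below are bounded, adapted and matrix valued. For an interval $I=(s,t]$ put

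$$\Delta_IZ=Z_t-Z_s,\qquad \delta_IZ=\mathbb E_s\Delta_IZ,$$

and abbreviate $\Delta_{(t-1,t]}$ to $\Delta_t$.

Let $\mathcal D_h$, $0\le h\le\ell$, be the partition of $(0,\tau]$ into intervals of length $2^h$. These intervals are called dyadic, and $I^-$, $I^+$ are the left and right halves of $I$. If $J=(s,t]$ is dyadic, the binary expansion of $s$ gives

$$Z_s=Z_0+\sum_{I:\,J\subseteq I^+}\Delta_{I^-}Z,\tag{2}$$

where the sum has at most $\ell$ terms. Define

$$V(Z)=\|Z_0\|_F^2+\max_h\sum_{I\in\mathcal D_h}\mathbb E\|\Delta_IZ\|_F^2 .$$

Then $V(Z+Z')\le2V(Z)+2V(Z')$, and $V(Z)=\mathbb E\|Z_\tau\|_F^2$ if $Z$ is a martingale. The *drift* of $Z$ is $H_t=\sum_{r\le t}\mathbb E_{r-1}\Delta_rZ$, so that $Z-H$ is a martingale.

The next two lemmas use the classical Rademacher–Menshov decomposition. The third uses the standard proof of Klein's inequality.

LEMMA 2.3. *If $\sum_{I\in\mathcal D_h}\mathbb E\|\delta_IZ\|_F^2\le\alpha$ for every $h$, then the drift of $Z$ satisfies $V(H)\le(\ell+1)^2\alpha$.*

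Proof. For $J\in\mathcal D_h$ and $g\le h$, let $H_J^g$ be the sum of $\delta_IZ$ over the intervals $I\in\mathcal D_g$ contained in $J$. Then $H^0_J=\Delta_JH$ and $H_J^h=\delta_JZ$. For $g\ge1$,

$$H_J^{g-1}-H_J^g=\sum_{I=(s,t]\in\mathcal D_g,\ I\subseteq J}\big(\delta_{I^+}Z-\mathbb E_s\delta_{I^+}Z\big).$$

The summands are martingale differences and hence orthogonal. Therefore $\sum_{J\in\mathcal D_h}\mathbb E\|H_J^{g-1}-H_J^g\|_F^2\le\alpha$. Minkowski's inequality over $g$ completes the proof. □

LEMMA 2.4. *Let $Y$ be a martingale with $\|Y_\tau\|\le y$. Then, for every process $Z$ and every $h$,*

$$\sum_{J=(s,t]\in\mathcal D_h}\mathbb E\big(\|Z_s\Delta_JY\|_F^2+\|Z_t\Delta_JY\|_F^2\big)\le20(\ell+1)^2y^2V(Z).$$

Proof. By (2),

$$\|Z_s\Delta_JY\|_F^2\le(\ell+1)\Big(\|Z_0\Delta_JY\|_F^2+\sum_{I:\,J\subseteq I^+}\|\Delta_{I^-}Z\,\Delta_JY\|_F^2\Big).$$

Fix $I$. The matrix $\Delta_{I^-}Z$ is known at the start of $I^+$. By orthogonality, the expectations of the terms with $J\subseteq I^+$ sum to at most

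$$\mathbb E\|\Delta_{I^-}Z\,\Delta_{I^+}Y\|_F^2\le4y^2\,\mathbb E\|\Delta_{I^-}Z\|_F^2.$$

The same argument applies to $Z_0$. Thus the terms containing $Z_s$ contribute at most $4(\ell+1)^2y^2V(Z)$. For the other terms, use $Z_t=Z_s+\Delta_JZ$ and $\|\Delta_JY\|\le2y$. □

LEMMA 2.5. *Let $\Pi$ be an $\mathcal F_\tau$-measurable orthogonal projector of rank $k$ on $\mathbb R^d$. Put $\Pi_t=\mathbb E_t\Pi$ and $R_t=\Pi_t^{1/2}$. Then $V(R)\le k(1+\ln d)$.*

Proof. For $p\ge0$ and $q>0$ we have $(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q$. Let $s<t$. Apply this inequality to each pair of eigenvalues of $\Pi_t$ and $\Pi_s$, weighted by the squared inner product of their eigenvectors. Both matrices have trace $k$, and $\ker\Pi_s\subseteq\ker\Pi_t$ almost surely. We obtain

$$\|R_t-R_s\|_F^2\le\operatorname{tr}\Pi_t(\ln\Pi_t-\ln\Pi_s).$$

The right side has expectation $\mathbb E\operatorname{tr}\Pi_t\ln\Pi_t-\mathbb E\operatorname{tr}\Pi_s\ln\Pi_s$. Over any partition, these differences sum to $-\operatorname{tr}\Pi_0\ln\Pi_0\le k\ln d$. Finally, $\|R_0\|_F^2=k$. □

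## 3 Lower Bound

We first show that approximate null directions of a random matrix are expensive to find from function values. We then construct an objective that forces a method to find such directions repeatedly.

### 3.1 Finding Null Directions

PROPOSITION 3.1. *Let $k\le d\le n$ and $n\le M\le kn/L^5$. Let $A$ be an $m\times d$ matrix of independent $N(0,1)$ entries. Consider a deterministic measurable procedure, with unlimited memory, that evaluates $x\mapsto\|Ax\|_\infty$ at most $T_0$ times and returns an orthogonal projector $\Pi$ of rank $k$. Then*

$$\Pr\big(\|A\|\le2\sqrt n\ \text{ and }\ \|A\Pi\|_F^2\le km/100\big)\le e^{-M}.\tag{3}$$

Proof. Suppose that (3) fails. We condition on success and follow the posterior mean of $A^TA$. It starts near a multiple of the identity, and we show that it cannot become small on the range of $\Pi$.

*Step 1. Tests of single rows.* Let $a_i^T$ be the rows of $A$. A *test* $(i,x,\lambda)$ returns "miss" if $|a_i^Tx|\le\lambda$. Otherwise it returns $a_i^Tx$ and is called a *hit*.

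We can evaluate $\|Ax\|_\infty$ by testing the rows in turn, with $\lambda$ equal to the largest absolute value returned so far in this evaluation, initially zero. If the order is uniformly random, the expected number of hits is at most $\sum_{j\le m}1/j\le L$.

Put $T_1=2LT_0$. By Markov's inequality for each $A$ and then by averaging, we can fix the orders for all evaluations so that the following holds. With probability at least $e^{-M}/2$, the event in (3) occurs and there are at most $T_1$ hits.

Add tests with $x=0$ so that the total number of tests is $\tau=2^\ell\le n^3/2$. Then $\ell+1\le5L$. Let $\mathcal F_t$ be generated by the first $t$ answers.

*Step 2. The posterior laws.* Let $\mathbb Q$ be the law of $A$ conditioned on

$$\Omega_0=\{\|a_i\|\le2\sqrt n\text{ for all }i\}.$$

Let $\mu_t$ be the conditional law of $A$ given $\mathcal F_t$ under $\mathbb Q$. Denote its mean by $B_t$, with rows $b_{i,t}^T$.

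Fix a pattern $p$ of hits and misses. Consider the auxiliary procedure that reads $a_i^Tx$ at the positions marked as hits and assumes a miss at all other positions. It makes adaptive linear measurements of single rows. Given its readings, $A$ is standard Gaussian on a product of affine subspaces, with some mean $B^p$. After orthogonalization, each nonredundant reading reveals a new $N(0,1)$ coordinate. Thus $\|B^p\|_F^2$ is dominated by a chi-square variable with one degree of freedom per hit.

Given these readings, the event that $\Omega_0$ holds and the true pattern is $p$ is a product of convex sets, possibly empty. The same description applies at every time $t$. Consequently, $\mu_t$ is a product of restricted Gaussian laws of the rows, and a test changes only the law of the tested row.

Let $q_p$ be the conditional probability of that product event at time $\tau$. When the true pattern is $p$, Proposition 2.1 gives $\|B_\tau-B^p\|_F^2\le2\ln(1/q_p)$. If $p$ has at most $T_1$ hits and $\zeta>0$, then

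$$\Pr(\Omega_0,\ \text{pattern }p,\ q_p\le e^{-\zeta})\le e^{-\zeta},\qquad \Pr(\|B^p\|_F^2\ge4\zeta+2T_1)\le e^{-\zeta}.$$

There are at most $(\tau+1)^{T_1}\le e^{3LT_1}$ such patterns. Take $\zeta=3LT_1+2M$. After removing a set of probability at most $2e^{-2M}$ from the event of Step 1, we have

$$\|B_\tau\|_F^2\le12\zeta+4T_1\le Cn^2/L^5 .$$

At least $m'=\lceil m/2\rceil$ rows then satisfy

$$\|b_{i,\tau}\|^2\le\kappa:=Cn/L^5.\tag{4}$$

There are at most $2^m$ sets of rows. Hence, for some fixed set of $m'$ rows, the event $\mathcal S$ that (4) holds for these rows and that the event in (3) occurs has probability at least $2^{-m}e^{-M}/4\ge e^{-2M}$. Note that $\mathcal S\subseteq\Omega_0$. Put

$$\mathbb P=\mathbb Q(\,\cdot\mid\mathcal S),\qquad\text{so that}\qquad D(\mathbb P\|\mathbb Q)\le2M .$$

From now on $A$, $B_t$ and $\mu_t$ refer only to the selected rows. The symbol $\mathbb E$, martingales and drifts refer to $\mathbb P$, while $\mu_t$ remains the posterior under $\mathbb Q$. Define

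$$S_{i,t}=\int a_ia_i^T\,d\mu_t,\qquad S_t=\sum_iS_{i,t},\qquad X_t=[\,S_{1,t}\ \cdots\ S_{m',t}\,],$$

and let $\Pi_t$ and $R_t$ be as in Lemma 2.5.

*Step 3. The effect of conditioning.* For $I=(s,t]$, let $D_I$ be the relative entropy of the $\mathbb P$-law of the answers in $I$ with respect to their $\mathbb Q$-law, both given $\mathcal F_s$. For disjoint intervals, the chain rule gives

$$\sum_I\mathbb ED_I\le2M.\tag{5}$$

The measures $\mathbb E_s\mu_t$ and $\mu_s$ are the mixtures of $\mu_t$ under these two laws. Hence $D(\mathbb E_s\mu_t\|\mu_s)\le D_I$. By Proposition 2.1 there is a coupling $A'\sim\mu_s$, $A'+\Xi\sim\mathbb E_s\mu_t$ with $E\|\Xi\|_F^2\le2D_I$.

The map $a\mapsto aa^T$ is $4\sqrt n$-Lipschitz on the ball of radius $2\sqrt n$. Therefore

$$\|\delta_IB\|_F^2\le2D_I,\qquad\|\delta_IX\|_F^2\le32nD_I.\tag{6}$$

Let $\Theta$ be symmetric and $\mathcal F_s$-measurable, with $\|\Theta\|\le1$. Then $\langle\Theta,\delta_IS\rangle=E\big(2\langle A'\Theta,\Xi\rangle+\langle\Xi\Theta,\Xi\rangle\big)$. Since each row of $A'$ has covariance at most $I$,

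$$|\langle\Theta,\delta_IS\rangle|\le2\big(\|B_s\Theta\|_F^2+m\|\Theta\|_F^2\big)^{1/2}(2D_I)^{1/2}+2D_I.\tag{7}$$

Put $\bar B_t=\mathbb E_tA$ and $G_t=B_t-\bar B_t$. By the definition of $\mathcal S$, we have $\|\bar B_t\|\le2\sqrt n$.

At time $\tau$, the expected relative entropy of the $\mathbb P$-posterior of $A$ with respect to $\mu_\tau$ is at most $2M$. Coupling these two laws gives

$$\mathbb E\|G_\tau\|_F^2\le4M,\qquad \mathbb E\langle\Pi,S_\tau\rangle=\mathbb E\int\|A\Pi\|_F^2\,d\mu_\tau\le\frac{km}{50}+8M.\tag{8}$$

The processes $G$ and $B$ have the same drift $H$. By (5), (6) and Lemma 2.3, $V(H)\le CL^2M$. The martingale $G-H$ satisfies $V(G-H)=\mathbb E\|G_\tau-H_\tau\|_F^2\le CL^2M$. Thus

$$V(G)\le CL^2M.\tag{9}$$

*Step 4. The basic identity.* By rotational symmetry, $B_0=0$ and $S_0=c_0m'I$. Here $c_0\ge0.9$, because $\Omega_0$ fails with exponentially small probability. Hence $\langle\Pi_0,S_0\rangle\ge0.45km$. Since $(\Pi_t)$ is a martingale, (8) gives

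$$\Sigma_1+\Sigma_2=\mathbb E\langle\Pi,S_\tau\rangle-\langle\Pi_0,S_0\rangle\le-0.4km,\tag{10}$$

where

$$\Sigma_1=\sum_t\mathbb E\langle\Pi_{t-1},\Delta_tS\rangle,\qquad\Sigma_2=\sum_t\mathbb E\langle\Delta_t\Pi,\Delta_tS\rangle .$$

It remains to show that both sums are $o(kn)$.

*Step 5. The first sum.* Applying (2) to $\Pi_{t-1}$ yields

$$\Sigma_1=\langle\Pi_0,\delta_{(0,\tau]}S\rangle+\sum_{h=1}^\ell\sum_{I\in\mathcal D_h}\mathbb E\langle\Delta_{I^-}\Pi,\delta_{I^+}S\rangle .$$

Let $s(I)$ be the midpoint of $I$. We have $\|\Delta_{I^-}\Pi\|\le1$ and $\sum_{I\in\mathcal D_h}\mathbb E\|\Delta_{I^-}\Pi\|_F^2\le k$. Write $B=\bar B+G$, and apply Lemma 2.4 with $Z=G$ and $Y=(\Pi_t)$. By (9),

$$\sum_{I\in\mathcal D_h}\mathbb E\|B_{s(I)}\Delta_{I^-}\Pi\|_F^2\le8nk+CL^4M\le Cnk .$$

By (5), (7) and the Cauchy–Schwarz inequality, each level $h$ contributes at most $C\sqrt{nkM}$ in absolute value. The same bound holds for the initial term. Hence

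$$|\Sigma_1|\le CL\sqrt{nkM}\le CknL^{-3/2}.\tag{11}$$

*Step 6. The second sum.* Let $\hat b_i$ be the projection of the $i$th row of $\bar B_\tau$ onto the ball of radius $\sqrt\kappa$. Let $C_i$ be the covariance of $a_i$ under $\mu_\tau$. Define the block row $Y_\tau=[\,\hat b_i\hat b_i^T+C_i\,]_i$. Since

$$\sum_i(\hat b_i\hat b_i^T)^2\preceq\kappa\bar B_\tau^T\bar B_\tau\preceq4\kappa nI,\qquad\sum_iC_i^2\preceq mI,$$

we have $\|Y_\tau\|\le3\sqrt{\kappa n}$. By (4) and the nonexpansiveness of projection, $\|X_\tau-Y_\tau\|_F\le2\sqrt\kappa\,\|G_\tau\|_F$.

Let $H^X$ be the drift of $X$ and put $Y_t=\mathbb E_tY_\tau$. Then $X=H^X+Y+Y'$, where $Y'$ is a martingale. By (5), (6), (8) and Lemma 2.3,

$$V(Y')=\mathbb E\|X_\tau-Y_\tau-H^X_\tau\|_F^2\le CL^2nM .$$

The index of the row tested at time $t$ is $\mathcal F_{t-1}$-measurable. If this row was not selected, then $\Delta_tS=0$. Otherwise $\Delta_tS$ is the corresponding block of $\Delta_tX$. We treat the three parts of $X$ separately.

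The predictable part $H^X$ contributes nothing to $\Sigma_2$, because $\mathbb E_{t-1}\Delta_t\Pi=0$.

The part $Y'$ contributes at most $\sqrt{kV(Y')}$ in absolute value, by the Cauchy–Schwarz inequality.

For the part $Y$, use $\Delta_t\Pi=R_t(\Delta_tR)+(\Delta_tR)R_{t-1}$. The blocks of $Y$ are symmetric, so its term at time $t$ is bounded in absolute value by

$$\|\Delta_tR\|_F\big(\|R_t\Delta_tY\|_F+\|R_{t-1}\Delta_tY\|_F\big).$$

By the Cauchy–Schwarz inequality and Lemmas 2.4 and 2.5, the expected sum of these terms is at most $CL\sqrt{\kappa n}\,V(R)\le CL^2k\sqrt{\kappa n}$. Therefore

$$|\Sigma_2|\le CL\sqrt{nkM}+CL^2k\sqrt{\kappa n}\le CknL^{-1/2}.$$

Together with (11), this contradicts (10) for large $n$. □

### 3.2 The Objective Function

Assume that $M\ge n$ and that the number $\rho$ in (1) is at least $L^{12}$. Set

$$k=\lceil ML^5/n\rceil,\quad K=\lceil2Lk\rceil,\quad\theta=L^2\sqrt{K/n},\quad\theta_0=4\sqrt{L/n},$$

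$$N=\Big\lfloor\min\big\{(3\theta)^{-1},\ (20L\varepsilon\sqrt n)^{-2/3}\big\}\Big\rfloor .$$

Since $K\le CML^6/n$ and $\theta\le CL^5\sqrt M/n$, we have

$$\frac NK\ge\frac{c\rho}{L^{11}}\ge cL,\qquad N\theta\le\frac13,\qquad N\le\frac{\sqrt n}{L^2},\qquad\eta:=\frac{\theta_0}{\theta}=\frac{4}{L^{3/2}\sqrt K}.\tag{12}$$

Choose a uniformly random orthonormal system $e_1,\dots,e_N$ in $\mathbb R^n$, and let $U$ be its span. Let $P_j$ be the orthogonal projector onto $\{e_1,\dots,e_{j-1}\}^\perp$. Given this system, let $A$ have $m$ independent standard Gaussian rows in $U^\perp$.

Independently of these objects and of each other, choose standard Gaussian vectors $g_j\in\mathbb R^n$ and chi-distributed numbers $\chi_j$ with $n-m-j+1$ degrees of freedom. Put

$$u_j=\frac{\chi_je_j}{\sqrt n},\qquad w_j=\frac{P_jg_j}{\sqrt n},\qquad v_j=u_j+w_j,\qquad x^*=-\frac1{\sqrt N}\sum_{j=1}^Ne_j .$$

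Define the barrier $\beta(x)=(L/\theta)\|Ax\|_\infty$. For $1\le j\le N+1$, define the wall

$$W_j(x)=\max\big\{y^Tx+y_0\beta(x)\ \big|\ \|y\|^2+y_0^2\le1,\ y_0\ge0,\ |y^Te_l|\le\theta\text{ for }l<j\big\},$$

and write $W=W_{N+1}$. The objective and its truncations are

$$F(x)=\max_{l\le N}\{v_l^Tx+2\theta(N-l)W(x)\},\qquad f=\frac{F}{5NL\sqrt n},$$

$$F_j(x)=\max_{l\le j}\{v_l^Tx+2\theta(N-l)W_j(x)\}.$$

We call the data *regular* if the following conditions hold:

- all $m$ singular values of $A$ lie in $[\sqrt n/4,\,2\sqrt n]$;
- $0.8\le\|u_j\|\le0.9$ for all $j$, and $\|[g_1\cdots g_N]\|\le1.1\sqrt n$;
- $|w_j^Te_l|\le\theta_0$ and $|w_j^Tx^*|\le\theta_0$ for all $j$ and $l$.

By the singular value bound of Section 2.1 and the usual Gaussian and chi-square tail bounds, the data are regular with probability $1-o(1)$. Regular data satisfy $\|v_j\|\le2$.

LEMMA 3.2. *For regular data, $f$ is convex and 1-Lipschitz, and $f(x^*)\le-2\varepsilon$.*

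Proof. The wall is a supremum of convex functions with Lipschitz constant at most $1+2L\sqrt n/\theta$. Thus $F$ is convex, with Lipschitz constant at most $2+2\theta N+4NL\sqrt n\le5NL\sqrt n$.

Since $Ax^*=0$, we have $W(x^*)\le\theta\sqrt N$. By (12),

$$F(x^*)\le-\frac{0.8}{\sqrt N}+\theta_0+2\theta^2N^{3/2}\le-\frac1{2\sqrt N}.$$

The choice of $N$ now gives $f(x^*)\le-2\varepsilon$. □

We also need the law of the data given $A$. By rotational invariance, $(e_j)$ is then a uniformly random orthonormal system in $\ker A$. Let $Q_j$ be the orthogonal projector onto $\ker A\cap\operatorname{range}P_j$. Given $A$ and $(u_l,w_l)_{l<j}$, the vectors $u_j$ and $w_j$ are independent centered Gaussians with covariances $Q_j/n$ and $P_j/n$. Under the same conditioning,

$$h_j:=u_j-\tfrac12Q_jv_j=\tfrac12(u_j-Q_jw_j)$$

is a centered Gaussian with covariance $Q_j/(2n)$, and it is independent of $v_j$.

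DEFINITION 3.3. Let $r_j(x)=(\|P_jx\|^2+\beta(x)^2)^{1/2}$. A point $x$ is *$j$-quiet* if $|v_j^Tx|\le\theta r_j(x)$. It is *$j$-typical* if $|h_j^Tx|$ and all the numbers $|u_l^Tx|$, $|w_l^Tx|$ with $l>j$ are at most $\theta_0\|P_jx\|$.

LEMMA 3.4. *Let the data be regular, let $j<N$, and let $x$ be $j$-typical. Then*

$$|u_j^Tx-\tfrac12v_j^Tx|\le0.01\,\theta r_j(x).\tag{13}$$

*If $x$ is also $j$-quiet, then $F(x)=F_j(x)\ge0$.*

Proof. Write $r=r_j(x)$. The matrix $P_j-Q_j$ projects onto the row space of $A$. Hence

$$\|(P_j-Q_j)x\|\le4\|Ax\|/\sqrt n\le2\|Ax\|_\infty .$$

Since $P_jv_j=v_j$, the left side of (13) is at most

$$\tfrac12|v_j^T(P_j-Q_j)x|+|h_j^Tx|\le2\|Ax\|_\infty+\theta_0\|P_jx\|\le(2/L+\eta)\theta r .$$

This proves (13).

Now let $x$ be $j$-quiet. By (13) and typicality, $|e_l^Tx|\le\theta r$ for all $l\ge j$.

In the maximization defining $W_j(x)$, the pair $(P_jy,y_0)$ is restricted only by the norm constraint and by $y_0\ge0$. Thus $W_j(x)\ge r$. Moreover, some maximizer has $(P_jy,y_0)=s\,(P_jx,\beta(x))/r$ with $s\in[0,1]$; if $r=0$, we take this pair to be zero. That maximizer also satisfies $|y^Te_l|\le\theta$ for $l\ge j$. Therefore $W(x)=W_j(x)\ge r$.

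For $l>j$, the $j$th term of $F(x)$ exceeds the $l$th term by at least $-\theta r-2\theta_0r+2\theta r\ge0$. Hence $F(x)=F_j(x)$. The $j$th term itself is at least $-\theta r+2\theta r\ge0$. □

### 3.3 Complexity Proof

Fix an $(M,T)$-method with $T+1\le n^3$, whose seed is independent of the data. We compare its run on $f$ with the following run, in which the output is treated as one more trial point.

```
Program IDEAL RUN
  Set j = 1 and start the method;
  For t = 1,...,T+1
    Take the next point x_t of the method;
    While x_t is not j-quiet
      Record x^(j) = x_t and set j = j + 1;
      If j = N then Stop;
    End While
    If t ≤ T then give the method the value F_j(x_t)/(5NL√n);
  End For
End IDEAL RUN
```

LEMMA 3.5. *With probability $1-o(1)$, for every $j$, every point that the ideal run checks for being $j$-quiet is $j$-typical.*

Proof. Let $\mathcal G_j$ be generated by $\xi$, $A$, $(u_l,w_l)_{l<j}$ and $v_j$. While the counter is at most $j$, all checks and answers depend only on these objects. Thus the event that $x_t$ is checked at counter value $j$ belongs to $\mathcal G_j$, and on this event $x_t$ is $\mathcal G_j$-measurable.

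Given $\mathcal G_j$, the vector $h_j$ is a centered Gaussian with covariance at most $P_j/n$. The same holds for $u_l$ and $w_l$ with $l>j$, after further conditioning on all pairs of index less than $l$. Each inequality in the definition of typicality therefore fails with probability at most $2e^{-n\theta_0^2/2}=2n^{-8}$. There are at most $2N^2(T+1)\le2n^4$ such inequalities. □

LEMMA 3.6. *Let the data be regular. Let $\mathcal J$ be a set of $K$ consecutive indices such that each $x^{(j)}$, $j\in\mathcal J$, has been recorded and is $j$-typical. Put $z_j=x^{(j)}/(v_j^Tx^{(j)})$, and let $y_j$ be the projection of $z_j$ onto $U^\perp$. Let $\Pi$ project onto the span of the $k$ leading left singular vectors of $Y=[y_j]_{j\in\mathcal J}$. Then $\|A\Pi\|_F^2\le km/100$.*

Proof. The point $z_j$ is $j$-typical but not $j$-quiet, and $v_j^Tz_j=1$. Thus $\theta r_j(z_j)<1$, which gives

$$\|y_j\|\le\|P_jz_j\|\le1/\theta,\qquad\|Ay_j\|_\infty=\|Az_j\|_\infty\le1/L.\tag{14}$$

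By (13), $w_j^Tz_j\ge0.49$ and $|e_j^Tz_j|\le1$. For $l>j$, typicality gives $|w_l^Tz_j|\le\eta$ and $|e_l^Tz_j|\le2\eta$. Therefore, for $i\ge j$,

$$|w_i^T(z_j-y_j)|\le\sum_{l\ge i}|w_i^Te_l|\,|e_l^Tz_j|\le\theta_0(1+2N\eta)=\eta(\theta+2N\theta_0)\le\eta .$$

Hence the $K\times K$ matrix $\Gamma=(y_j^Tw_i)_{j,i\in\mathcal J}$ has diagonal entries at least $0.4$. Its entries above the diagonal are at most $2\eta$ in absolute value.

Let $\Gamma_0$ be the lower triangular part of $\Gamma$, including the diagonal. Then $\det\Gamma_0\ge0.4^K$, and (14) gives $\|\Gamma_0\|\le1.1K/\theta\le n$. If exactly $q$ singular values of $\Gamma_0$ are at least $0.1$, then $n^q\,0.1^{K-q}\ge0.4^K$. It follows that $q\ge K/L$.

On the other hand, $\|\Gamma-\Gamma_0\|_F^2\le4\eta^2K^2=64K/L^3$. So at most $K/(2L)$ singular values of $\Gamma-\Gamma_0$ are at least $0.05$. By Weyl's inequality, at least $K/(2L)\ge k$ singular values of $\Gamma$ are at least $0.05$.

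Since $y_j\in U^\perp$, we have $\Gamma=Y^T[g_i]_{i\in\mathcal J}/\sqrt n$. Thus the $k$th singular value of $Y$ is at least $1/40$. By (14),

$$\|A\Pi\|_F^2\le1600\,\|AY\|_F^2\le1600\,Km/L^2\le km/100 .\qquad\square$$

THEOREM 3.7. *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $M\ge n$ and $\varepsilon>0$, and suppose that*

$$\rho=\frac nM\min\Big\{(n\varepsilon^2)^{-1/3},\ \frac n{\sqrt M}\Big\}\ge\ln^{12}n .$$

*Then every $(M,T)$-method with accuracy $\varepsilon$ for Problem* (P) *satisfies*

$$T\ \ge\ \frac{n^2\rho}{\ln^{19}n}\ =\ \frac1{\ln^{19}n}\,\min\Big\{\frac{n^{8/3}}{M\varepsilon^{2/3}},\ \frac{n^4}{M^{3/2}}\Big\}.$$

Proof. Put $N_0=\lfloor(N-1)/K\rfloor$ and suppose that $T+1\le N_0T_0$. Then $T+1\le n^3$. Divide the ideal run into at most $N_0$ periods, each with at most $T_0$ trial points.

Condition on the seed and on all $e_j$, $\chi_j$ and $g_j$. Then $A$ is a standard Gaussian matrix on $U^\perp$, a space of dimension $d=n-N$.

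Fix a period, a memory state $\sigma\in\{0,1\}^M$ and a counter value $j_0<N$. Execute that period of the ideal run starting from $(\sigma,j_0)$. Both the checks and the answers depend on $A$ only through the values $\|Ax_t\|_\infty$. If the counter advances at least $K$ times, form $\Pi$ on $U^\perp$ from the first $K$ recorded points as in Lemma 3.6, breaking ties by a fixed measurable rule. Otherwise, return a fixed projector of rank $k$ on $U^\perp$.

This is a procedure of the kind considered in Proposition 3.1, and $n\le M\le kn/L^5$. Take a union bound over the period, the state and the counter value. The event in (3) occurs for at least one of these procedures with probability at most

$$N_0\,2^MN\,e^{-M}=o(1).$$

Hence, with probability $1-o(1)$, none of these events occurs, the data are regular, and the conclusion of Lemma 3.5 holds.

In that case Lemma 3.6 shows that the counter advances fewer than $K$ times in every period. So it never reaches $N$, and every $x_t$ is $j$-quiet and $j$-typical for some $j<N$. By Lemma 3.4 and induction on $t$, the ideal run coincides with the run on $f$, and $f(x_{T+1})\ge0$. By Lemma 3.2, $f$ is an admissible objective and $x_{T+1}$ is not an $\varepsilon$-solution.

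By averaging, there is a fixed admissible $f$ on which the method fails with probability $1-o(1)$. This is a contradiction. Therefore, by (12),

$$T\ge N_0T_0\ge c\,n^2\rho/L^{18}\ge n^2\rho/L^{19}.\qquad\square$$

## 4 Comparison with Known Methods

We now express Theorem 3.7 in terms of exponents.

COROLLARY 4.1. *Fix $a>1/2$ and $b\ge0$ such that*

$$\gamma:=\min\Big\{\frac{2a-1}3-b,\ \frac{1-3b}2\Big\}>0 .$$

*Then every method with at most $n^{1+b+o(1)}$ bits and accuracy $n^{-a}$ needs at least $n^{2+\gamma-o(1)}$ evaluations.*

Proof. We may enlarge the memory so that $M=n^{1+b+o(1)}$ and $M\ge n$. Then $\rho=n^{\gamma-o(1)}$, and Theorem 3.7 applies for large $n$. □

Table 1 compares these bounds with the known upper bounds. Factors $n^{o(1)}$ are omitted. The upper bounds are quoted in real arithmetic, whereas the lower bounds count bits.

Table 1: Worst-case numbers of function evaluations for Problem (P)

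| Storage | Accuracy | Evaluations | Reference |
|---|---|---|---|
| unrestricted | $n^{-a}$, any fixed $a>0$ | at most $n^2$ | [13] |
| $O(n)$ numbers | $n^{-a}$, any fixed $a>0$ | at most $n^{1+2a}$ | [17] |
| $n^{1+o(1)}$ bits | $n^{-a}$, $1/2<a\le5/4$ | at least $n^{2+(2a-1)/3}$ | Corollary 4.1 |
| $n^{1+b}$ bits, $0\le b<1/3$ | $n^{-5/4}$ | at least $n^{5/2-3b/2}$ | Corollary 4.1 |

The second and third rows meet at $a=1/2$. Down to this accuracy, a fixed number of vectors is compatible with a quadratic number of evaluations. For every fixed $a>1/2$, nearly linear memory is not.

The third row covers every implementation of LDGBM with polylogarithmically many stored vectors and bits per number. It does so whatever rules are used for the discrete gradients, the aggregation, the line search and the variable metric.

## 5 Conclusions

We have proved that limited memory has a polynomial cost in derivative free nonsmooth optimization, even for convex objectives, exact values and randomized methods. At the accuracy $n^{-5/4}$, methods with nearly linear memory need $n^{5/2-o(1)}$ evaluations in the worst case, while $n^{2+o(1)}$ suffice without a memory restriction.

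The bounds are asymptotic. Their logarithmic factors have not been optimized, and they do not predict performance on particular test problems. Two questions remain open. Our theorem gives no superquadratic bound for memory between $n^{4/3}$ and $n^2$ bits. For nearly linear memory and $a>1/2$, there is also a gap between our lower bound and the upper bound $n^{1+2a}$.
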